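# Sharp Width Bounds for Permuting Many Neural Networks into One Basin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independently trained neural networks are conjectured to lie in one low-loss basin once their neurons are suitably permuted. Published theory treats two networks at a time. We determine how the required width grows with the number $N$ of networks, for lazily trained ReLU networks with one hidden layer and a finite set of inputs. Width $N^{k-1}$, times a factor that is polylogarithmic in $N$ and free of the input dimension, suffices to make every mixture of at most $k$ networks nearly lossless. The exponent $k-1$ is optimal for every $k$. For the whole convex hull and orthonormal inputs, the best achievable barrier at large width $m$ is of order $(\log N/\log m)^3$. Hence connecting all pairs is strictly easier than forming a convex basin. The lower bounds hold against all permutations, however they are computed.

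## 1 Introduction

A cheap way to combine trained neural networks is to average their weights. For independently initialized networks this usually fails, because the average has a much higher loss than the networks themselves. However, hidden neurons can be reordered without changing the function that a network computes, and a good reordering often removes most of the increase.

Entezari et al. (2022) conjectured that most trained networks of sufficient width can be permuted into a single basin. Sharma et al. (2024) observed that the evidence concerned pairs, with a new permutation for each pair. They conjectured that in wide networks one permutation per network connects all pairs at once. Merging many models asks for still more, namely low loss on mixtures of three or more networks (Ito et al., 2025).

This leaves a quantitative question: *how wide must $N$ independently trained networks be before they can be permuted into one basin?* We answer it, with matching upper and lower bounds, for one hidden layer in the lazy regime.

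Section 1.1 defines the problem, Section 1.2 reviews earlier work, and Section 1.3 summarizes the results. Section 2 collects the tools, and Section 3 states the theorems. Sections 4 and 5 prove the upper and lower bounds. Table 1 lists the main symbols.

**Table 1: Main symbols.**

| Notation | Definition |
|---|---|
| $N$, $m$, $n$ | number of networks, width, number of inputs |
| $R$ | distance travelled in training |
| $\Lambda_k$ | probability vectors in $\mathbb R^N$ with at most $k$ nonzero entries |
| $B_k$ | worst loss over $\Lambda_k$ under the best permutations |
| $L$, $b$ | $L=\log(Nmn)$ and $b=4\sqrt L$ |

### 1.1 Permutations and linear mode connectivity

Let $\sigma(z)=\max(z,0)$. A network $\theta=(a_j,w_j)_{j\le m}$ and its loss on unit vectors $x_1,\dots,x_n\in\mathbb R^d$ are
$$f(\theta;x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(w_j^Tx),\qquad \mathcal L(\theta)=\frac1n\sum_{i=1}^n\big(f(\theta;x_i)-y_i\big)^2 .$$
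A permutation $\pi$ acts by reordering the neurons $(a_j,w_j)$. For networks $\theta_1,\dots,\theta_N$, define
$$B_k=\min_{\pi_1,\dots,\pi_N}\ \max_{\lambda\in\Lambda_k}\ \mathcal L\Big(\sum_{\mu}\lambda_\mu\,\pi_\mu\theta_\mu\Big).$$
If the networks have zero loss, $B_k$ is the smallest achievable loss barrier. Small $B_2$ is the strong linear connectivity of Sharma et al. for these networks. Small $B_N$ means that they lie in one convex set of low loss.

### 1.2 Related work

Frankle et al. (2020) studied barriers along linear paths. Ainsworth et al. (2023) gave practical alignment algorithms. Sharma et al. (2024) found experimentally that barriers among three networks fall with the width. Ito et al. (2025) found that pairwise alignment does not automatically give a common basin.

On the theoretical side, Entezari et al. (2022) connected two one-hidden-layer networks at initialization, with output error $\tilde O(m^{-1/(2d+4)})$. They left the lazy regime to future work. Ferbach et al. (2024) used optimal transport to connect two mean-field networks, and two deep networks with independent neurons. For one random hidden layer they need width about $\epsilon^{-d}$. Their lower bound concerns matching the activations, and does not exclude other ways of reaching low loss. Zhan et al. (2025) analyzed pairs in a teacher–student model. To our knowledge, no published result gives the dependence on $N$.

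We use permutations to change the function that a mixture computes. This is related to training a single network by permuting its weights (Cai et al., 2024).

### 1.3 Our main results and contributions

**Upper bounds.** Theorem 1 shows that for fixed $k$ and separated inputs, width
$$m\ \ge\ N^{k-1}\cdot\mathrm{poly}(n,R,1/\epsilon,\log N)$$
lets every mixture in $\Lambda_k$ reproduce the corresponding average of predictions to within $\epsilon$. Theorem 2 shows that $B_N=O((\log N/\log m)^3)$ for networks that interpolate sufficiently many orthonormal inputs.

**Lower bounds.** Theorem 3 shows that polylogarithmically many orthonormal inputs keep $B_k$ bounded away from zero up to width of order $N^{k-1}$. It also shows that $B_N=\Omega((\log N/\log m)^3)$.

**Contributions.** First, any fixed number of lazily trained networks share a convex basin at polynomial width. Second, we find the exact growth in $N$, which gives a strict hierarchy: pairs need width about $N$, triples about $N^2$, and so on. Third, we give a method for proving barriers against all $(m!)^N$ alignments.

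## 2 Notation and Preliminaries

The letters $C,c$ denote positive absolute constants that may change between occurrences. For objects $v_\mu$ indexed by networks, we write $v_\lambda=\sum_\mu\lambda_\mu v_\mu$. The standard basis vectors of $\mathbb R^N$ are $e_\mu$. "With high probability" (w.h.p.) means failure probability at most $m^{-2}$.

The initializations $\theta^0_\mu=(a_{\mu j},w_{\mu j})_{j\le m}$ have independent standard Gaussian entries. Put $u^i_{\mu j}=w_{\mu j}^Tx_i$. Then w.h.p.
$$|a_{\mu j}|\le b\quad\text{and}\quad|u^i_{\mu j}|\le b\qquad\text{for all }\mu,j,i.\tag{1}$$

### 2.1 Hermite expansion

Let $H_\ell$ be the orthonormal Hermite polynomials, and put $H_\beta(z)=\prod_\nu H_{\beta_\nu}(z_\nu)$. We have $\sigma=\sum_\ell c_\ell H_\ell$, where $c_\ell^2\asymp\ell^{-5/2}$ for even $\ell\ge2$ and $c_\ell=0$ for odd $\ell\ge3$ (Daniely et al., 2016). For a unit vector $s$,
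$$\sigma(s^Tz)=\sum_\ell c_\ell\sum_{|\beta|=\ell}\binom{\ell}{\beta}^{1/2}s^\beta H_\beta(z).\tag{2}$$
The squared coefficient of $H_\beta$ is therefore $c_\ell^2$ times the probability of seeing counts $\beta$ when $\ell$ balls fall independently into bins with probabilities $s_\nu^2$.

### 2.2 Cited tools

Besides textbook concentration inequalities, we use four results.

- **(T1)** (Ledoux, 2017.) The empirical measure of $P\ge2$ standard Gaussian points in $\mathbb R^2$ has expected squared $W_2$ distance at most $C\log^2P/P$ from the Gaussian law.
- **(T2)** (Rio, 2009.) A martingale with initial value $d_0$ and increments $d_\nu$ satisfies $\|\sum d_\nu\|_q^2\le q\sum\|d_\nu\|_q^2$ for $q\ge2$.
- **(T3)** (Pinelis, 1994.) Independent centered variables satisfy $\|\sum X_l\|_q\le C\sqrt q\,\|\sum X_l\|_2+Cq\,\|\max_l|X_l|\|_q$ for $q\ge2$.
- **(T4)** (Rudelson and Vershynin, 2013.) If $U$ has $D$ orthonormal rows and $\xi$ is a uniform sign vector, then $\mathbb P(\|U\xi-g\|_2<\sqrt D/2)\le2e^{-cD}$ for every $g$.

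## 3 Main Results

### 3.1 Upper bounds

We make one assumption about training. In each theorem, the probability is over the initializations, and the conclusion holds simultaneously for all networks satisfying the assumption.

**Assumption 1.** For some $R\ge1$, we have $\|\theta_\mu-\theta^0_\mu\|_2\le R$ for all $\mu$.

A bound on $R$ that is essentially independent of the width is the defining feature of lazy training (Du et al., 2019; Chizat et al., 2019). For example, take orthonormal inputs, $|y_i|\le1$ and $m\ge CnL^2$. The Gram matrix of the hidden features is then w.h.p. bounded below by a constant. Hence gradient descent on the output weights converges to zero loss with $R=O(\sqrt{nL})$.

**Theorem 1.** Let $2\le k\le N$ and $\epsilon,\delta\in(0,1]$. Suppose that $|x_i^Tx_{i'}|\le1-\delta$ for $i\ne i'$, and that
$$m\ \ge\ N^{k-1}\Big(\frac{2knRL}{\delta\epsilon}\Big)^{Ck^2}.$$
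With probability at least $1-1/m$, there are permutations such that
$$\Big|f\Big(\sum_\mu\lambda_\mu\pi_\mu\theta_\mu;x_i\Big)-\sum_\mu\lambda_\mu f(\theta_\mu;x_i)\Big|\le\epsilon\qquad\text{for all }\lambda\in\Lambda_k,\ i\le n.$$
In particular, $\sqrt{B_k}\le\max_\mu\sqrt{\mathcal L(\theta_\mu)}+\epsilon$.

**Remark.** The theorem uses no labels, so the inputs may include test points. It also bounds the barrier of every convex Lipschitz loss.

**Theorem 2.** Let the inputs be orthonormal. Suppose that $N\ge C$, $n\ge NL$ and $(NnR)^C\le m\le\exp(N^{1/3})$. With probability at least $1-1/m$,
$$\sqrt{B_N}\ \le\ \max_\mu\sqrt{\mathcal L(\theta_\mu)}+C\Big(\frac{\log N}{\log m}\Big)^{3/2}.$$

### 3.2 Lower bounds

**Theorem 3.** Let the inputs be orthonormal and the labels arbitrary but fixed. Suppose that $N\ge C$, $n\ge L^C$ and $m\ge R^4L^C$. Each of the following holds with probability at least $1-1/m$.

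(a) If $2\le k\le L$ and $m\le\binom{\lfloor N/2\rfloor}{k-1}$, then $B_k\ge c\,k^{-3}\log^{-3/2}(2k)$.

(b) If $N\le m\le\exp(N^{1/3})$, then $B_N\ge c\,(\log N/\log m)^3$.

Substituting polynomial widths into the three theorems gives the following.

**Corollary 4.** Consider zero-loss networks on orthonormal inputs, with $R\le n$ and $m=\lceil N^\gamma\rceil$. Fix $\gamma>0$ and let $N\to\infty$. The following hold with probability tending to one.

(i) Fix $k\ge2$ and let $n=\lceil\log^CN\rceil$. Then $B_k=o(1)$ if $\gamma>k-1$, and $B_k$ is bounded away from zero if $\gamma<k-1$.

(ii) If $n=N^2$ and $\gamma\ge C$, then $c\gamma^{-3}\le B_N\le C\gamma^{-3}$.

**Remark.** For $1<\gamma<2$ in (i), all pairs can be connected at once, yet every alignment leaves a barrier on some triple.

## 4 Analysis of Upper Bounds

We leave most neurons in place. A small reserve is rearranged so that its contribution to each mixture cancels the error of the rest. Section 4.1 sets this up. Section 4.2 summarizes the effect of training in few bits, and Section 4.3 shows what the reserve can produce. Sections 4.4 and 4.5 complete the two proofs.

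### 4.1 Three sources of randomness

Put $\Theta=2knRL/(\delta\epsilon)$, and write "poly" for a quantity bounded by $\Theta^{O(1)}$. For Theorem 2 we take $k=N$ and $\delta=1$. In both theorems $m$ exceeds a sufficiently large power of $\Theta$.

Let $\mathcal G\subset\Lambda_k$ consist of the vectors whose entries are multiples of $m^{-2}$. Then $\log|\mathcal G|\le3kL$, and $\mathcal G$ is a $2k/m^2$-net in $\ell_1$. Under (1), both terms in Theorem 1 are $Cb^2\sqrt m$-Lipschitz in $\lambda$. It therefore suffices to work on $\mathcal G$, and to allow errors of $O(\epsilon)$.

Fix disjoint sets of positions $I_1,\dots,I_n\subset[m]$, each of size $P=\lfloor\tau m\rfloor$. The fraction $\tau=1/\mathrm{poly}$ is chosen in Lemma 6. There are three independent sources of randomness:

- the *reserve*, meaning the initial weights in positions $\bigcup_iI_i$;
- the *bulk*, meaning all other initial weights;
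- auxiliary *seeds*, used to choose the permutations.

The bulk is never permuted. We write $\bar f$ for the part of $f$ that comes from bulk positions.

### 4.2 Analyzing the training displacement

**Lemma 5.** There is a step $h=\sqrt m/\mathrm{poly}$ with $1\le h\le\sqrt m/(2R)$ for which the following holds w.h.p. over the bulk. Define
$$D_{\lambda i}(\Delta)=\tfrac1h\big[\bar f(\theta^0_\lambda+h\Delta;x_i)-\bar f(\theta^0_\lambda;x_i)\big].$$
There is a set $\mathcal D$ of vectors of norm at most $2R$, depending only on the bulk, with $\log|\mathcal D|\le\mathrm{poly}$. For any networks satisfying Assumption 1, there are $t_1,\dots,t_N\in\mathcal D$ such that, for all $\lambda\in\mathcal G$ and $i$, both
$$\sum_\mu\lambda_\mu D_{\lambda i}(t_\mu)\qquad\text{and}\qquad D_{\lambda i}(t_\lambda)$$
are within $3\epsilon$ of $\bar f(\theta_\lambda;x_i)-\bar f(\theta^0_\lambda;x_i)$.

*Proof.* Let $J_{\lambda i}$ be the gradient of $\bar f(\cdot\,;x_i)$ at $\theta^0_\lambda$. By (1), $\|J_{\lambda i}\|\le2b$.

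Each $u^i_{\lambda j}$ is Gaussian with variance at least $1/k$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, w.h.p.
$$\#\{\text{bulk }j:|u^i_{\lambda j}|\le\eta\}\le C\sqrt k\,\eta m\qquad\text{for all }\lambda\in\mathcal G,\ i\le n,\ \eta\ge m^{-1/3}.$$
Perturb a neuron $(a,u)$ by $(a',u')$. The first-order remainder of $a\sigma(u)$ is at most
$$|a'u'|+b|u'|\,\mathbf 1\{|u|\le|u'|\}\ \le\ |a'u'|+b|u'|\,\mathbf 1\{|u|\le\eta\}+b\,u'^2/\eta .$$
Consider a total perturbation of norm at most $\zeta\sqrt m$, where $m^{-1/2}\le\zeta\le1$, and take $\eta=\zeta^{2/3}$. By Cauchy–Schwarz, the remainder of $\bar f$ is at most $Cbk\zeta^{4/3}\sqrt m$. So for $\|\Delta\|\le2R$,
$$|D_{\lambda i}(\Delta)-\langle J_{\lambda i},\Delta\rangle|\le CbkR\,(hR/\sqrt m)^{1/3}.$$
Choose $h$ to make this at most $\epsilon$. The same bound holds with step $1$ in place of $h$.

To build $\mathcal D$ we use a mistake bound, as in Zhang (2002). Let $\Delta$ be the bulk part of $\theta_\mu-\theta_\mu^0$, and start from $t=0$. While some $|\langle J_{\lambda i},\Delta-t\rangle|$ exceeds $\epsilon$, add $\pm\epsilon J_{\lambda i}/(4b^2)$ to $t$, with the sign of that inner product. Each step lowers $\|\Delta-t\|^2$ by at least $\epsilon^2/(4b^2)$. So there are at most $4b^2R^2/\epsilon^2$ steps, and $\|t\|\le2R$.

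Let $t_\mu$ be the result, and let $\mathcal D$ contain all possible results. Each step has at most $2n|\mathcal G|$ choices, so $\log|\mathcal D|\le\mathrm{poly}$. The lemma follows by linearity of $\langle J_{\lambda i},\cdot\rangle$. ∎

### 4.3 Analyzing the reserve

A *plan* specifies, for each $i\le n$ and $t\in\mathcal D^N$, random pairs $(\alpha^i_\mu,v^i_\mu)_{\mu\le N}$. They are functions of the bulk, $t$ and a seed, subject to two conditions.

1. Given the bulk, each single pair is standard Gaussian in $\mathbb R^2$. Different pairs may be dependent.
2. If $k<N$, the $\mu$-th pair depends on $t$ only through $t_\mu$.

Let $\rho_{ii'}=x_i^Tx_{i'}$, and let $g$ be an independent standard Gaussian. The *output* of the plan is
$$\mathcal O_{i'}(\lambda)=\frac P{\sqrt m}\sum_{i}\mathbb E\Big[\alpha^i_\lambda\,\sigma\Big(\rho_{ii'}v^i_\lambda+\sqrt{1-\rho_{ii'}^2}\,\|\lambda\|_2\,g\Big)\Big].\tag{3}$$
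Every plan can be realized by permutations. The reason is that matching in two dimensions moves the weights by only a logarithmic total distance.

**Lemma 6.** There is $\tau=1/\mathrm{poly}$ such that, for any plan, the following holds with probability $1-O(m^{-2})$. For every $t\in\mathcal D^N$ there are permutations of the reserve under which the reserve's contribution to $f(\sum_\mu\lambda_\mu\pi_\mu\theta_\mu;x_{i'})$ is within $\epsilon$ of $\mathcal O_{i'}(\lambda)$. This holds for all $\lambda\in\mathcal G$, all $i'$, and all networks satisfying Assumption 1.

*Proof.* Condition on the bulk, and put $K=k\log|\mathcal D|+CkL\le\mathrm{poly}$. Fix $i$ and $t$. Give each position in $I_i$ its own seed, so that the plan produces $P$ independent copies of its pairs.

For each $\mu$, match the points $(a_{\mu j},u^i_{\mu j})_{j\in I_i}$ to the copies of $(\alpha^i_\mu,v^i_\mu)$, minimizing the sum of squared distances. This defines $\pi_\mu$ on $I_i$. The square root of the cost is a $\sqrt2$-Lipschitz function of two Gaussian samples. By (T1) and Gaussian concentration, it is at most $C(L+\sqrt K)$ with probability $1-e^{-K}$.

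Form *virtual* neurons by replacing $(a,w^Tx_i)$ with the matched pair, and keeping the component of $w$ orthogonal to $x_i$. The matchings are independent of these orthogonal components. Hence the $N$-tuples of virtual neurons are i.i.d. across positions, and their expected contribution is the $i$-th term of (3).

A convex combination of standard Gaussians is sub-Gaussian, whatever their dependence. So each summand is sub-exponential with bounded norm. By Bernstein's inequality, the virtual contribution is within $C(\sqrt{PK}+K)/\sqrt m$ of its mean with probability $1-e^{-K}$.

Each of these events involves at most $k$ coordinates of $t$. Our choice of $K$ therefore allows a union bound over $t,\lambda,\mu,i,i'$.

Finally, put $E=R+C(L+\sqrt K)$. On $I_i$, both the trained and the virtual weights are within $E$ of the permuted initialization. By (1), their contributions differ by at most $2(2b\sqrt PE+E^2)/\sqrt m$. Summing over $i$ gives a total error of $\mathrm{poly}\cdot(\sqrt\tau+m^{-1/2})$. This is at most $\epsilon$ for a suitable $\tau\le1/(2n)$, which does not depend on the plan. ∎

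### 4.4 Completing the proof of Theorem 1

**The target.** Define
$$F_{\mu i}(\lambda)=\frac1{\sqrt m}\sum_{j\in\text{bulk}}a_{\mu j}\,\sigma(u^i_{\lambda j})+D_{\lambda i}(t_\mu).$$
By Lemma 5, the bulk contributes $\sum_\mu\lambda_\mu F_{\mu i}(\lambda)+O(\epsilon)$. We will construct a plan with
$$\mathcal O_i(\lambda)=\sum_\mu\lambda_\mu\big(F_{\mu i}(e_\mu)-F_{\mu i}(\lambda)\big)+O(\epsilon).\tag{4}$$
By Lemma 6, the permuted mixture then outputs $\sum_\mu\lambda_\mu F_{\mu i}(e_\mu)+O(\epsilon)$. Taking $\lambda=e_\mu$ shows that $F_{\mu i}(e_\mu)=f(\theta_\mu;x_i)+O(\epsilon)$, which proves the theorem.

**Regularity.** Given the $w$'s, the first term of $F_{\mu i}$ has Gaussian increments with standard deviation at most $b\|\lambda-\lambda'\|_1$. Take a union bound over pairs in $\mathcal G$, and use the Lipschitz constant $b^2\sqrt m$ off the grid. The second term has Lipschitz constant $Cb^2\sqrt m/h\le\mathrm{poly}$. So w.h.p., for all $\mu,i,t_\mu$ and all $\lambda,\lambda'\in\Lambda_k$,
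$$|F_{\mu i}(\lambda)-F_{\mu i}(\lambda')|\le\mathrm{poly}\cdot(\|\lambda-\lambda'\|_1+1/m).$$

Reparametrize $\Lambda_k$ by $s=\lambda/\|\lambda\|_2$ and $p=(s_\nu^2)_\nu$, so that $\lambda=\sqrt p/\|\sqrt p\|_1$. Put
$$G_{\mu i}(p)=\big(F_{\mu i}(e_\mu)-F_{\mu i}(\lambda)\big)/\|\lambda\|_2 .$$
Then $G_{\mu i}(e_\mu)=0$. For some $\Gamma\le\mathrm{poly}$ we have $|G_{\mu i}|\le\Gamma$, and on each face
$$|G_{\mu i}(p)-G_{\mu i}(p')|\le\Gamma\big(\|p-p'\|_1^{1/2}+1/m\big).$$

Consider the Bernstein polynomial
$$\hat G_{\mu i}(p)=\sum_{|\beta|=r}G_{\mu i}(\beta/r)\binom r\beta p^\beta,$$
where $\beta$ ranges over multi-indices with at most $k$ nonzero entries. A multinomial vector satisfies $\mathbb E\|\beta/r-p\|_1\le\sqrt{k/r}$. We can therefore choose $r\le\mathrm{poly}$ such that
$$|\hat G_{\mu i}-G_{\mu i}|\le\epsilon\ \text{ on }\Lambda_k,\qquad n\Gamma e^{-2r\delta}\le\epsilon.\tag{5}$$

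**A function with the right correlations.** Fix $\mu$ and $i$, and let $v$ be standard Gaussian in $\mathbb R^N$. Set
$$\psi(v)=\sum_\beta\gamma_\beta H_{2\beta}(v),\qquad\gamma_\beta=\frac{G_{\mu i}(\beta/r)}{c_{2r}}\binom r\beta\binom{2r}{2\beta}^{-1/2}.$$
The sum is over $|\beta|=r$ with $|\mathrm{supp}\,\beta\cup\{\mu\}|\le k$ and $\beta\ne re_\mu$. Concatenating two words with letter counts $\beta$ shows that $\binom r\beta^2\le\binom{2r}{2\beta}$. Hence $|\gamma_\beta|\le\mathrm{poly}$.

Apply (2) to the unit vector $(\rho s,\sqrt{1-\rho^2})$. For every $\lambda\in\Lambda_k$ with $\lambda_\mu>0$, this gives
$$\mathbb E\Big[\psi(v)\,\sigma\big(\rho\,s^Tv+\sqrt{1-\rho^2}\,g\big)\Big]=\rho^{2r}\,\hat G_{\mu i}(p).\tag{6}$$

**Making it bounded.** In each product $H_{2\beta}$, replace every nonconstant factor $H_\ell$ by the centered version of $H_\ell\mathbf 1\{|H_\ell|\le T\}$. The new factor is bounded by $2T$ and has $L^2$ norm at most $1$. It differs from $H_\ell$ by at most $2T^{-1/2}$ in $L^{4/3}$. By independence, each product changes by at most $2kT^{-1/2}$ in $L^{4/3}$.

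A term with $\mathrm{supp}\,\beta\not\subset\mathrm{supp}\,\lambda$ contains an independent centered factor, so it contributes zero to (6) both before and after the change. There are at most $(r+1)^k$ other terms. By Hölder's inequality, some $T=\Theta^{O(k)}$ changes (6) by at most $\epsilon/n$.

Call the new function $\bar\psi$, and group its terms by support as $\bar\psi=\sum_U\psi_U$. There are at most $2N^{k-1}$ sets $U$. Each $\psi_U$ is centered in each of its variables and is bounded by $\Theta^{O(k^2)}$.

Grouping the $\psi_U$ by the largest element of $U$ gives martingale differences. Within each group, condition on that variable and group by the next largest element. After $k$ applications of (T2),
$$\|\bar\psi\|_q\le q^{k/2}\,\Theta^{O(k^2)}N^{(k-1)/2}.$$
Take $q=CL$, and let $V$ be $e$ times the right-hand side. Then $V\le\Theta^{O(k^2)}N^{(k-1)/2}\le m$ and $\mathbb P(|\bar\psi|>V)\le e^{-q}$.

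Let $\psi^*_{\mu i}$ be $\bar\psi\,\mathbf 1\{|\bar\psi|\le V\}$ minus its conditional mean given $v_\mu$. Every term of $\bar\psi$ involves some $\nu\ne\mu$, so $\mathbb E[\bar\psi\mid v_\mu]=0$. Hence $\|\psi^*_{\mu i}-\bar\psi\|_2\le2Ve^{-q/4}\le\epsilon/n$. In summary,
$$|\psi^*_{\mu i}|\le2V,\qquad\mathbb E[\psi^*_{\mu i}\mid v_\mu]=0,$$
and $\psi^*_{\mu i}$ satisfies (6) up to $O(\epsilon/n)$.

**The plan.** Let $v^i$ be standard Gaussian in $\mathbb R^N$. Let $|\alpha^i_\mu|$ be an independent half-normal variable. Using a uniform seed, give $\alpha^i_\mu$ a positive sign with probability
$$\frac12\Big(1+\frac{\sqrt{\pi m/2}}{P}\,\psi^*_{\mu i}(v^i)\Big).$$
This lies in $[0,1]$ once $P\ge3V\sqrt m$, which is what the width condition guarantees.

Given $v^i_\mu$, the sign is fair, so the pair $(\alpha^i_\mu,v^i_\mu)$ is standard Gaussian. It depends on $t$ only through $t_\mu$. Moreover, $\mathbb E[\alpha^i_\mu\mid v^i]=\sqrt m\,\psi^*_{\mu i}(v^i)/P$. By (3) and (6),
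$$\mathcal O_{i'}(\lambda)=\|\lambda\|_2\sum_\mu\lambda_\mu\sum_i\rho_{ii'}^{2r}\,\hat G_{\mu i}(p)+O(\epsilon).$$
By (5), the terms with $i\ne i'$ total at most $\epsilon$, and the term $i=i'$ gives (4). ∎

### 4.5 Completing the proof of Theorem 2

Put $q=\lfloor\log m/(100\log N)\rfloor$, so that $4\le q\le N$, and take $\epsilon=q^{-3/2}$. We will cancel all interactions among at most $q$ networks. The inputs are orthonormal, so only the term $i=i'$ survives in (3).

**High-order interactions are small.** Write $\sigma_\lambda(z)=\sigma(\lambda^Tz)$ and $s=\lambda/\|\lambda\|_2$. Let $X_\ell$ be the number of occupied bins in the description after (2).

Four given bins are all occupied with probability at most the product of their values $\min(1,\ell s_\nu^2)$. Also,
$$\sum_\nu\min(1,\ell s_\nu^2)\le\sqrt\ell\,\|s\|_1=\sqrt\ell/\|\lambda\|_2 .$$
The fourth factorial moment therefore gives $\mathbb P(X_\ell>q)\le C\ell^2/(q\|\lambda\|_2)^4$. So the Hermite terms of $\sigma_\lambda$ that involve more than $q$ coordinates have total squared norm at most
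$$C\|\lambda\|_2^2\sum_{\ell\ge1}\ell^{-5/2}\min\Big(1,\frac{\ell^2}{(q\|\lambda\|_2)^4}\Big)\le\frac{C}{q^3\|\lambda\|_2}.\tag{7}$$

Divide $\mathbb R$ into $Q=q^6$ intervals of equal Gaussian mass, called cells. Let $\Pi$ be the orthogonal projection onto sums of functions that depend on the cells of at most $q$ coordinates. It first discards the terms counted in (7) and then averages within cells.

Resampling a Gaussian within its cell changes it by $O(\sqrt{\log Q}/Q)$ in $L^1$ and by $O(1)$ in $L^4$, hence by $O(Q^{-1/4})$ in $L^2$. Therefore
$$\|\lambda\|_2^2\,\|\sigma_\lambda-\Pi\sigma_\lambda\|_2^2\le Cq^{-3}.\tag{8}$$
By symmetry among the cells, the kernel $\mathcal K(z,z')$ of $\Pi$ is bounded by the rank of $\Pi$. The rank is at most $W=(NQ)^q\le m^{0.07}$.

Define the residual
$$\Xi_i(\lambda)=\frac1{\sqrt m}\sum_{j\in\text{bulk}}a_{\lambda j}\,(\sigma_\lambda-\Pi\sigma_\lambda)(u^i_{\cdot j}).$$
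Condition on the output weights, which w.h.p. satisfy (1) and $\sum_ja_{\lambda j}^2\le Cm\|\lambda\|_2^2$ for all $\lambda$. For a unit vector $z\in\mathbb R^n$, the sum $\sum_iz_i\Xi_i(\lambda)$ has independent centered terms. By (8), their total variance is at most $Cq^{-3}$. Each has sub-Gaussian norm at most $CbW/\sqrt m$.

Apply (T3) with moment $Cn$, and take a union bound over $\mathcal G$ and a $1/2$-net of vectors $z$. Since $n\ge NL$, w.h.p.
$$\max_{\lambda\in\mathcal G}\ \frac1n\sum_i\Xi_i(\lambda)^2\le Cq^{-3}.\tag{9}$$

**The rest is a combination of few atoms.** Fix $i$ and put
$$\Psi(\lambda)=\bar f(\theta^0_\lambda;x_i)-\Xi_i(\lambda)+D_{\lambda i}(t_\lambda).$$
We claim that
$$\Psi(\lambda)=\sum_\mu\lambda_\mu\int\sigma(\lambda^Tz)\,d\omega_\mu(z),\tag{10}$$
where the $\omega_\mu$ are signed measures on $[-1,1]^N$ of total variation at most $\mathrm{poly}\cdot W$.

The first two terms of $\Psi$ together have this form on $\mathbb R^N$. The density of $\omega_\mu$ with respect to Gaussian measure is $m^{-1/2}\sum_{j\in\text{bulk}}a_{\mu j}\mathcal K(u^i_{\cdot j},z)$. It takes at most $Q^N$ values, each conditionally Gaussian with standard deviation at most $W$. So w.h.p. it is bounded by $\mathrm{poly}\cdot W$.

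The third term is a difference of two networks divided by $h$. By Cauchy–Schwarz, it contributes variation at most $CN^2b^2\sqrt m/h\le\mathrm{poly}$. In both cases, the homogeneity of $\sigma$ lets us rescale $z$ into the cube. This proves (10).

Define the atoms $A_{\mu,z}(\lambda)=\lambda_\mu\sigma(\lambda^Tz)-\lambda_\mu^2\sigma(z_\mu)$. For the all-ones vector, $A_{\mu,\mathbf 1}=\lambda_\mu-\lambda_\mu^2$. Hence
$$\sum_\mu\lambda_\mu\Psi(e_\mu)-\Psi(\lambda)=\sum_\mu\Big[\Psi(e_\mu)A_{\mu,\mathbf 1}(\lambda)-\int A_{\mu,z}(\lambda)\,d\omega_\mu(z)\Big].\tag{11}$$
This is a signed combination of atoms of total mass at most some $V$, with $1\le V\le\mathrm{poly}\cdot W$.

**The plan.** Put $\eta=\epsilon/(10V)$. For $|z|\le1$, let $\gamma_z$ be the Gaussian law conditioned on the interval of mass $\eta$ centered at $z$. This interval has length $O(\eta)$. To produce $A_{\mu,z}$, take a standard Gaussian $g$ and proceed as follows.

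- With probability $\eta/2$, draw $v_\nu\sim\gamma_{z_\nu}$ for all $\nu$, and set $\alpha_\mu=|g|$.
- With probability $\eta/2$, draw $v_\mu\sim\gamma_{z_\mu}$ and $v_\nu\sim\gamma_0$ for $\nu\ne\mu$, and set $\alpha_\mu=-|g|$.
- Otherwise, draw each $v_\nu$ from the remaining Gaussian mass, and set $\alpha_\mu=g$.

The other $\alpha_\nu$ are independent standard Gaussians. Every pair $(\alpha_\nu,v_\nu)$ is then standard Gaussian, and
$$\mathbb E[\alpha_\lambda\sigma(v_\lambda)]=\frac\eta{\sqrt{2\pi}}\big(A_{\mu,z}(\lambda)+O(\eta)\big).$$
Negating $\alpha_\mu$ negates this expectation, and fully independent pairs give zero. Since $W\le m^{0.07}$, we have $P\eta/\sqrt{2\pi m}\ge V$. So a mixture of these laws has output (11), up to an error $O(V\eta)=O(\epsilon)$.

**Completing the proof.** By Lemmas 5 and 6, the permuted mixture outputs
$$\sum_\mu\lambda_\mu\Psi(e_\mu)+\Xi_i(\lambda)+O(\epsilon)$$
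at $x_i$. Comparing with the vertices, this differs from $\sum_\mu\lambda_\mu f(\theta_\mu;x_i)$ by $\Xi_i(\lambda)-\sum_\mu\lambda_\mu\Xi_i(e_\mu)+O(\epsilon)$. The theorem follows from (9) and the triangle inequality. ∎

## 5 Analysis of Lower Bounds

For fixed permutations, we show that fitting one input on a family of test mixtures has probability at most $\exp(-Nm/L^{O(1)})$. Orthonormal inputs give independent trials, and $L^C$ trials outweigh the $(m!)^N$ choices of permutations.

With high probability, (1) holds and $\sum_ja_{\mu j}^2\ge m/2$ for all $\mu$. Both properties are invariant under permutations. Condition on output weights that satisfy them, fix the permutations, and relabel the neurons accordingly. The matrices $u^1,\dots,u^n\in\mathbb R^{N\times m}$ are then independent and standard Gaussian. Write
$$F_{a,u}(\lambda)=m^{-1/2}\sum_ja_{\lambda j}\,\sigma(u_{\lambda j}).$$

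### 5.1 Constructing the test mixtures

Put $N'=\lfloor N/2\rfloor$. Call the first $N'$ networks *leaders*. Call the next $N'$ *followers*, and identify them with $\mathbb Z_{N'}$. We use $q$-subsets of followers with pairwise intersections at most $q_0$.

- For (a), take $q=k-1$ and $q_0=q-1$. There are $\binom{N'}{k-1}\ge m$ such sets.
- For (b), take $q=\lceil4\log m/\log N\rceil$ and $q_0=\lfloor q/2\rfloor$. A random $q$-set meets a given one in more than $q/2$ points with probability at most $(4q/N')^{q/2}\le N^{-q/4}\le1/m$. So greedy selection gives at least $m$ sets.

Define
$$\ell_0=Cq^2\log\frac{2q}{q-q_0},\qquad\kappa^2=c\,\ell_0^{-3/2},\qquad\epsilon=\frac{\kappa}{68},\qquad M=\Big\lfloor \frac{c\kappa^4m}{b^4}\Big\rfloor .$$
Then $1/\kappa\le L^{O(1)}$ and $m/L^{O(1)}\le M\le m$. Keep $M$ of the sets. For each leader $\mu$ and each kept set $S$, form the mixture
$$\lambda=t\,e_\mu+(1-t)\,\mathrm{Uniform}(S+\mu),\qquad t\in\{1/3,\,2/3\}.$$
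The vector $a_\mu$ equals twice the value of $a_\lambda$ at $t=2/3$, minus its value at $t=1/3$. We may therefore choose $t$ so that $\|a_\lambda\|^2\ge m/18$.

Let $\mathcal T\subset\Lambda_{q+1}$ be these $N'M$ mixtures, and let $\|\cdot\|_{\mathcal T}$ be the root mean square over $\mathcal T$. The cyclic shifts make the average of each $\lambda_\nu$ at most $1/N'$. By Jensen's inequality,
$$\|\lambda\mapsto\lambda^Tz\|_{\mathcal T}^2\le\|z\|_2^2/N'.\tag{12}$$
It suffices to show that some mixture in $\mathcal T$ has loss above $\epsilon^2/2$, since this has the order claimed in (a) and (b).

### 5.2 Analyzing a typical initialization

**Lemma 7.** Let $\mathcal C$ be a fixed set of functions on $\mathcal T$ with $\log|\mathcal C|\le cNM$. With probability at least $1/2$ over a standard Gaussian $u$, the function $F_{a,u}$ is at distance more than $4\epsilon$ from $\mathcal C$.

*Proof.* For $\lambda\in\mathcal T$ with leader $\mu$, let $\varphi_\lambda(z)$ be the part of $\sigma(\lambda^Tz)$ that is odd in $z_\mu$. Then $|\varphi_\lambda(z)|\le|z_\mu|$, and $\varphi_\lambda$ consists of the Hermite terms with $\beta_\mu$ odd.

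Call such a term *private* if it involves more than $q_0$ followers. A private term occurs in no other mixture with the same leader.

In the description after (2), the leader's bin has probability between $1/9$ and $1-1/(9q)$. Each of the $q$ followers has probability at least $1/(9q^2)$. Take $\ell\ge\ell_0$. Then $\beta_\mu$ is odd with probability $\frac12(1-(1-2s_\mu^2)^\ell)\ge0.4$. By Markov's inequality, at least $q-q_0$ followers are empty with probability at most $\frac q{q-q_0}e^{-\ell/(9q^2)}\le0.1$.

Since $\|\lambda\|_2^2\ge1/9$, the private terms have squared norm at least $c\sum_{\ell\ge\ell_0}c_\ell^2\ge\kappa^2$. So for each leader, the Gram matrix of the functions $\varphi_\lambda$ is at least $\kappa^2I$.

Let $\xi$ collect the signs of the leaders' entries of $u$. Given all other randomness, $F_{a,u}=F_0+A\xi$ for a fixed vector $F_0$ and matrix $A$. The matrix $A$ is block diagonal, with one $M\times m$ block per leader. Its entries are $m^{-1/2}a_{\lambda j}\,\xi_{\mu j}\varphi_\lambda(u_{\cdot j})$, which do not depend on $\xi$. By the Schur product theorem,
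$$\Sigma:=\mathbb E\,AA^T\succeq(\kappa^2/18)\,I .$$

Each block of $AA^T$ is a random-feature Gram matrix, and we control it by its second moment, as in Wang (2019). The columns of a block are independent, and each has fourth moment at most $3M^2b^4/m^2$. Hence
$$\mathbb E\,\big\|\Sigma^{-1/2}AA^T\Sigma^{-1/2}-I\big\|_F^2\le \frac{CN'M^2b^4}{\kappa^4m}\le\frac{N'M}{32}.$$
So with probability at least $3/4$, at least half of the eigenvalues of $\Sigma^{-1/2}AA^T\Sigma^{-1/2}$ are at least $1/2$. On that event, $A$ has at least $N'M/2$ singular values of size at least $\kappa/6$.

Apply (T4) to the corresponding right singular vectors. For each $g\in\mathcal C$,
$$\mathbb P_\xi\big(\|F_{a,u}-g\|_{\mathcal T}\le\kappa/17\big)\le2e^{-c'NM}.$$
A union bound over $\mathcal C$ finishes the proof. ∎

### 5.3 Analyzing an initialization that can be fitted

Call $u$ *fittable* for a label $y$ if $\|u\|_\infty\le b$ and
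$$\|F_{\tilde a,\tilde u}-y\|_{\mathcal T}\le\epsilon$$
for some $\tilde a,\tilde u$ whose rows are within distance $R$ of the rows of $a,u$. The next lemma combines entropy with isoperimetry, in the spirit of Kuelbs and Li (1993).

**Lemma 8.** There is $r\ge R$ with $r^2=m/L^{O(1)}$ such that a standard Gaussian $u$ is fittable for $y$ with probability at most $e^{-Nr^2/2}$.

*Proof.* Suppose that $u$ is fittable and $\|u-u'\|_F\le r\sqrt N$, where $R\le r\le\sqrt m$. Define
$$g_j(\lambda)=m^{-1/2}\Big[a_{\lambda j}\big(\sigma(\tilde u_{\lambda j})-\sigma(u'_{\lambda j})\big)+(\tilde a-a)_{\lambda j}\,\sigma(u_{\lambda j})\Big].$$
Then
$$F_{\tilde a,\tilde u}-F_{a,u'}-\sum_jg_j=m^{-1/2}\sum_j(\tilde a-a)_{\lambda j}\big(\sigma(\tilde u_{\lambda j})-\sigma(u_{\lambda j})\big),$$
and the right-hand side is at most $R^2/\sqrt m\le\epsilon$ in absolute value. By (12), $\sum_j\|g_j\|_{\mathcal T}^2\le Cb^2r^2/m$.

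We now use Maurey's sampling argument (Pisier, 1981). For $J$ independent uniform indices $j_l$, the function $\frac mJ\sum_lg_{j_l}$ has mean $\sum_jg_j$ and mean squared error at most $Cb^2r^2/J$. So with $J=\lceil Cb^2r^2/\epsilon^2\rceil$, some choice of indices has error at most $\epsilon$.

Each $g_j$ is described by $5N$ real numbers of size at most $e^{CL}$. Rounding them to precision $e^{-C'L}$ adds at most $\epsilon$ to the error. Therefore $F_{a,u'}$ is within $4\epsilon$ of a set $\mathcal C$ that does not depend on $u$ or $u'$, and
$$\log|\mathcal C|\le CJNL .$$

Choose $r^2=m/L^{O(1)}$ small enough that this is at most $cNM$. The hypothesis $m\ge R^4L^C$ ensures that $r\ge R$. By Lemma 7, there is then a set of Gaussian measure at least $1/2$ whose points are all farther than $r\sqrt N$ from every fittable $u$. Gaussian isoperimetry gives the claim. ∎

### 5.4 Completing the proof of Theorem 3

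Suppose that some networks satisfying Assumption 1 have loss at most $\epsilon^2/2$ at every mixture in $\mathcal T$. Average over $\mathcal T$ and apply Markov's inequality over the inputs. Under (1), at least $n/2$ of the matrices $u^i$ are then fittable for their labels.

These matrices are independent. By Lemma 8, this event has probability at most $2^ne^{-nNr^2/4}$. A union bound over all permutations gives
$$(m!)^N\,2^n\,e^{-nNr^2/4}\le\exp\Big(NmL+n-\frac{nNm}{L^{O(1)}}\Big)\le m^{-2},$$
because $n\ge L^C$ and $m\ge L^C$. Hence $B_{q+1}\ge\epsilon^2/2$ with probability at least $1-1/m$. This proves (a), and it proves (b) because $B_N\ge B_{q+1}$. ∎

## 6 Conclusions

We determined the width needed to permute many lazily trained networks into one basin. For mixtures of $k$ networks, the critical width is $N^{k-1}$ up to factors polynomial in the data parameters and $\log N$. For the whole convex hull on orthonormal inputs, the optimal barrier decays as $(\log N/\log m)^3$.

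The results concern one hidden layer and a finite input set, and the permutations may depend on the inputs and on all $N$ networks. We have not treated deeper networks, feature learning or population loss.
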